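\documentclass[12pt]{article}
\usepackage[margin=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\vt}{\vartheta}
\newcommand{\hvt}{\widehat{\vartheta}}
\newcommand{\tvt}{\widetilde{\vartheta}}
\newcommand{\hI}{\widehat{I}}
\newcommand{\ve}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\one}{\bm{1}}

\title{A sharp balance condition for adaptive Bayes inference to reproduce the exact posterior of a small-noise jump-diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
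\maketitle

\begin{abstract}
We consider $n$ equidistant observations of a scalar stochastic differential equation with noise level $\ve$ and compound Poisson jumps of intensity $O(\lambda)$. We compare the posterior of the exact likelihood with an adaptive posterior, which treats the drift and diffusion parameters first and the jumps afterwards. The coefficients are smooth, nondegenerate and identifiable. The jump laws have a uniformly bounded exponential moment, but need not have densities, and their prior may be nonparametric. Suppose that $\ve\ge n^{-C}$, $\ve\lambda\to0$ and $\log n\le\lambda=o(n/\log^{3/2}n)$. We prove that the two posteriors merge in total variation, for every true jump law and every prior charging a set at bounded Kullback--Leibler divergence from it, if and only if $\lambda\log n/\sqrt n\to0$. This gives a semiparametric Bernstein--von Mises theorem without entropy, contraction or no-bias conditions. Under a condition on small jumps and a stronger prior mass condition, merging extends to nearly $n$ jumps. We also show that it can fail for the Dirichlet process prior although $\lambda^2/n\to0$.
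\end{abstract}

{\it Key words:} Jump-diffusion process; small noise asymptotics; adaptive Bayes estimation; Bernstein--von Mises theorem; Dirichlet process.\\
{\it MSC2020:} \textbf{Primary 62F15}; Secondary 62G20, 62M05.

\section{Introduction}

Let $(X_t)_{t\in[0,1]}$ solve the scalar equation
\begin{equation}\label{sde}
dX_t=a(X_t,\mu)\,dt+\ve b(X_t,\sigma)\,dW_t+\ve c(X_{t-},\alpha)\,dJ_t,\qquad X_0=x_0 .
\end{equation}
Here $W$ is a Wiener process and $J$ is an independent compound Poisson process with L\'evy measure $\lambda F_\alpha$, where $F_\alpha$ is a finite measure on $\RR\setminus\{0\}$. The parameter $\vt=(\mu,\sigma)$ lies in $\Theta=\Theta_1\times\Theta_2$, where $\Theta_i\subset\RR^{d_i}$ is bounded, open and convex, and $d=d_1+d_2$. The jump parameter $\alpha$ ranges over a standard Borel space, so it may be the pair $(c,F)$ itself. We observe $X_{k/n}$, $k=1,\dots,n$. The numbers $\ve$ and $\lambda$ depend on $n$.

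Adaptive Bayes estimators treat one block of parameters at a time. They were developed for ergodic diffusions by Yoshida \cite{Y} and Uchida and Yoshida \cite{UY}. Ogihara and Yoshida \cite{OY} added jumps, using the threshold method of Shimizu and Yoshida \cite{SY}, and Ogihara and Uehara \cite{OU} proved efficiency. For \eqref{sde} with a smooth parametric family of jump densities, Kobayashi and Shimizu \cite{KS} proved asymptotic normality of a threshold estimator under the balance condition $\lambda^2/n\to0$. Suzuki, Wakamatsu and Shimizu \cite{SWS} studied an adaptive Bayes estimator under the stronger condition $\lambda^2/n^{1-\delta}\to0$.

The starting point of \cite{SWS} is the simultaneous Bayes estimator built on the exact likelihood, which is then replaced by an adaptive one to save computation. This leaves two questions. Is anything lost by the replacement? And does Bayesian inference really need more than $\lambda^2/n\to0$?

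Little is known about the exact posterior. Koskela, Span\`o and Jenkins \cite{KSJ} proved consistency for jump-diffusions sampled at a fixed step, and Nickl and S\"ohl \cite{NS} proved a Bernstein--von Mises theorem for compound Poisson processes. The theorems for the volatility in \cite{MOD,WFK} use a likelihood that ignores the jumps. General semiparametric theorems \cite{BK,CR} require the posterior of the nuisance parameter to contract and its prior to be stable under certain shifts. We know of no Bernstein--von Mises theorem for the exact posterior of \eqref{sde} with an infinite-dimensional jump parameter.

We answer both questions for smooth, nondegenerate and identifiable coefficients and for jump laws with a uniformly bounded exponential moment. For this summary, assume
\begin{equation}\label{S}
\log(1/\ve)=O(\log n),\qquad \lambda\ge\log n,\qquad \ve\lambda\to0,\qquad \lambda\log^{3/2}n/n\to0 .
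\end{equation}
\begin{itemize}
\item If $\lambda\log n/\sqrt n\to0$, the exact posterior is asymptotically the product of an explicit normal law for $(\mu,\sigma)$ and a plug-in posterior for $\alpha$. The normal law does not involve the jump prior. That prior only has to charge a set at \emph{bounded} Kullback--Leibler divergence from the truth, so it may be misspecified.
\item This condition is necessary for such a statement. Thus $\lambda^2/n\to0$ is not enough for the exact posterior, and the correct strengthening is $\lambda^2\log^2n/n\to0$.
\item If the jump laws have bounded densities, or are positive with little mass near zero, larger intensities are allowed. Roughly, a prior mass $e^{-m}$ near the truth suffices when $m\lambda=o(n)$, $\ve m\to0$ and $m=o(\sqrt n/\log n)$. The first of these conditions cannot be weakened to $m\lambda=O(n)$.
\item For a Dirichlet process prior centred at the true jump law, and $\lambda=\sqrt{n/\log n}$, the exact posterior of $(\mu,\sigma)$ can fail to contract at the parametric rate. The adaptive posterior keeps that rate.
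\end{itemize}
The positive results follow from one estimate, uniform over all jump priors: the data on which the two posteriors differ have exponentially small marginal probability.

To prove it, we condition on the jumps and on the Brownian bridges between observation times. This is in the spirit of the reparametrization of Roberts and Stramer \cite{RS}, and the Doss--Sussmann representation \cite{Do,Su} makes the conditional likelihood tractable. We show that, outside an exponentially rare event, this likelihood has a Gaussian shape in $\vt$ whose centre depends on the data alone. Integration against any jump prior preserves that shape. The passage to frequentist statements uses Kleijn's remote contiguity \cite{Kl}.

Section 2 contains notation and assumptions. Section 3 states the results and gives examples. Section 4 lists the lemmas, and Section 5 contains the proofs.

\section{Assumptions and notations}

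\subsection{Notations}
\begin{itemize}
\item We put $h=1/n$, $\tau=\ve/\sqrt n$ and $T=4\sqrt{\log n}$. The diagonal matrix $\Gamma$ has $d_1$ entries $\ve$ followed by $d_2$ entries $n^{-1/2}$.
\item Under $\PP_{\vt,\alpha}$ the data $\bm X=(X_h,\dots,X_{nh})$ have a density, because $b>0$ below. We fix a jointly measurable version $p_{\vt,\alpha}$. For a prior $\Q$ on $\alpha$ we write $\MM_\vt=\int\PP_{\vt,\alpha}\,\Q(d\alpha)$. The true law is $\PP_0=\PP_{\vt_0,\alpha_0}$, with $\vt_0\in\Theta$ fixed. Unless stated otherwise, $\Q$ and $\alpha_0$ may depend on $n$.
\item $\Phi_t(x,\mu)$ is the flow of $\dot x=a(x,\mu)$. We set $x^\mu_t=\Phi_t(x_0,\mu)$ and $a_n(x,\mu)=n\{\Phi_h(x,\mu)-x\}$. The compact interval $\mathcal K$ consists of the points within distance $2$ of $\{x_t^\mu:t\in[0,1],\mu\in\overline\Theta_1\}$.
\item With $b_k(\sigma)=b(X_{(k-1)h},\sigma)$, define
\begin{gather*}
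Z_k(\vt)=\frac{X_{kh}-\Phi_h(X_{(k-1)h},\mu)}{\tau b_k(\sigma)},\qquad
f_k(\vt)=\frac{\partial_\mu a_n(X_{(k-1)h},\mu)}{b_k(\sigma)},\qquad
g_k(\vt)=\frac{\partial_\sigma b_k(\sigma)}{b_k(\sigma)},\\
s_k(\vt,z)=\big(f_k(\vt)z,\ g_k(\vt)(z^2-1)\big),\qquad
I_n(\vt)=\frac1n\sum_{k=1}^n\mathrm{diag}\big(f_k^{\otimes2},2g_k^{\otimes2}\big)(\vt),\\
I(\vt)=\int_0^1 b(x_t^\mu,\sigma)^{-2}\,\mathrm{diag}\big(\partial_\mu a(x_t^\mu,\mu)^{\otimes2},\,2\partial_\sigma b(x_t^\mu,\sigma)^{\otimes2}\big)\,dt .
\end{gather*}
\item Let $\nu_{x,\alpha}$ be the image of $F_\alpha$ under $z\mapsto c(x,\alpha)z$. We set
\[
\KL(\alpha_0,\alpha)=\sup_{x\in\mathcal K}\Big\{\int\log\frac{d\nu_{x,\alpha_0}}{d\nu_{x,\alpha}}\,d\nu_{x,\alpha_0}-F_{\alpha_0}(\RR)+F_\alpha(\RR)\Big\},
\]
with the value $\infty$ if absolute continuity fails.
\item $\|\cdot\|$ is the total variation norm of a measure or the supremum norm of a path. The standard normal density is $\varphi$, and $\delta_y$ is the unit mass at $y$. Positive constants $C$ and $c_*$ may change from line to line.
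\end{itemize}

\subsection{Assumption}
\begin{description}
\item[(A1)] The functions $a$ and $b$ are $C^4$ on neighbourhoods of $\RR\times\overline\Theta_1$ and $\RR\times\overline\Theta_2$. On these sets $\partial_xa$ and $\partial_xb$ are bounded and $\inf b>0$.
\item[(A2)] The maps $c$ and $\alpha\mapsto F_\alpha$ are measurable and $c(\cdot,\alpha)\in C^2$. There is $C_0$ such that, for all $x$ and $\alpha$,
\[
c(x,\alpha)\ge C_0^{-1},\quad c(0,\alpha)+|\partial_xc(x,\alpha)|+|\partial_x^2c(x,\alpha)|\le C_0,\quad \int e^{|z|/C_0}F_\alpha(dz)\le C_0 .
\]
\item[(A3)] For each $\vt\in\overline\Theta$, the matrix $I(\vt)$ is positive definite. If $\vt'\in\overline\Theta$ satisfies $a(x_t^\mu,\mu')=a(x_t^\mu,\mu)$ and $b(x_t^\mu,\sigma')=b(x_t^\mu,\sigma)$ for all $t\in[0,1]$, then $\vt'=\vt$.
\item[(A4)] The prior is $\pi(\vt)d\vt\otimes\Q(d\alpha)$, where $\pi$ is a fixed density, continuous and positive on $\overline\Theta$.
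\item[(A5)] We have $\lambda\ge1$, and $m=m_n\ge\log(n/\ve)$ is a sequence such that
\[
\ve(\lambda+m)\to0,\qquad m\lambda/n\to0,\qquad m\log n/\sqrt n\to0 .
\]
\item[(A6)] One of the following holds.
\begin{enumerate}
\item[(i)] $\lambda\log n/\sqrt n\to0$.
\item[(ii)] $\lambda\log^{3/2}n/n\to0$, and each $F_\alpha$ either has a density bounded by $C_0$, or is carried by $(0,\infty)$ and satisfies $F_\alpha((0,y])\le C_0y$ for all $y>0$.
\end{enumerate}
\end{description}
The last assumption is the only one that links $\Q$ to the truth. It is verified in Section 3.2.
\begin{description}
\item[(A7)] If Borel sets $A_n\subset\RR^n$ satisfy $m^{-1}\log\MM_{\vt_0}(\bm X\in A_n)\to-\infty$, then $\PP_0(\bm X\in A_n)\to0$.
\end{description}

\section{Main results}

\subsection{Main theorem}

The exact posterior, and the posterior of $\alpha$ for a given $\vt$, are
\[
\Pi(d\vt,d\alpha)\propto p_{\vt,\alpha}(\bm X)\,\pi(\vt)\,d\vt\,\Q(d\alpha),\qquad
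\Q(d\alpha\mid\vt)\propto p_{\vt,\alpha}(\bm X)\,\Q(d\alpha).
\]
We construct the adaptive posterior in three steps. The first is an initial Bayes estimator,
\[
\Psi(\vt)=\sum_{k=1}^n b_k(\sigma)^{-1/2}e^{-Z_k(\vt)^2/2},\qquad
\tvt=\frac{\int_\Theta\vt\,e^{\Psi(\vt)}\pi(\vt)d\vt}{\int_\Theta e^{\Psi(\vt)}\pi(\vt)d\vt}.
\]
The bounded contrast $\Psi$ is of the $\gamma$-divergence type of \cite{FE}. The second step is a Newton step, as for the hybrid estimators of \cite{KU}. Let $\hI=I_n(\tvt)$, and let $\hvt$ be
\begin{equation}\label{onestep}
\tvt+\Gamma\hI^{-1}\frac1{\sqrt n}\sum_{k=1}^n s_k\big(\tvt,Z_k(\tvt)\big)\one_{\{|Z_k(\tvt)|\le T\}}
\end{equation}
rounded to the lattice $(\ve/n)\mathbb Z^d$. The third step plugs $\hvt$ into the posterior of $\alpha$:
\[
\widehat\Pi=\widehat{\mathcal N}\otimes\Q(\cdot\mid\hvt),\qquad
\widehat{\mathcal N}=\mathcal N\big(\hvt,\Gamma\hI^{-1}\Gamma\big).
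\]
The law $\widehat{\mathcal N}$ uses neither $\lambda$, $m$ nor $\Q$. Since $\hI$ is block diagonal, $\mu$, $\sigma$ and $\alpha$ are independent under $\widehat\Pi$. For $q\ge0$ put
\[
\mathfrak d_q=\int\big(1+|\Gamma^{-1}(\vt-\hvt)|\big)^q\,|\Pi-\widehat\Pi|(d\vt,d\alpha),
\]
with $\mathfrak d_q=\infty$ if either posterior is undefined. In particular $\mathfrak d_0=\|\Pi-\widehat\Pi\|$.

\begin{thm}\label{main}
Suppose (A1)--(A6). For every $q\ge0$, every $\eta>0$ and every compact $\Theta'\subset\Theta$,
\[
\lim_{n\to\infty}\frac1m\log\ \sup_{\Q}\ \sup_{\vt\in\Theta'}\ \MM_\vt(\mathfrak d_q>\eta)=-\infty ,
\]
where the first supremum is over all priors on $\alpha$.
\end{thm}

\begin{thm}\label{bvm}
Suppose (A1)--(A7). Then the following hold under $\PP_0$.
\begin{enumerate}
\item[(1)] $\mathfrak d_q\to0$ in probability for every $q\ge0$.
\item[(2)] $\hI\to I(\vt_0)$ in probability, and $\Gamma^{-1}(\hvt-\vt_0)$ converges in law to $\mathcal N(0,I(\vt_0)^{-1})$. The simultaneous Bayes estimator $\int\vt\,d\Pi$ has the same limit law.
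\item[(3)] $\|\Q(\cdot\mid\hvt)-\Q(\cdot\mid\vt_0)\|\to0$ in probability.
\end{enumerate}
\end{thm}

Thus the exact posterior of $(\mu,\sigma)$ is asymptotically normal with the correct frequentist covariance. The exact posterior of the jump mechanism is asymptotically the one available to an observer who knows $(\mu_0,\sigma_0)$.

The third step uses the exact density. It can be replaced by the explicit expression
\[
\overline p_{\vt,\alpha}(\bm X)=\prod_{k=1}^n\frac{1}{\tau b_k(\sigma)}\int\varphi\Big(Z_k(\vt)-\frac{\sqrt n\,c(X_{(k-1)h},\alpha)\,y}{b_k(\sigma)}\Big)\,\PP_{\vt,\alpha}(J_h\in dy).
\]
Let $\overline\Pi$ be the resulting adaptive posterior.

\begin{thm}\label{explicit}
Suppose (A1)--(A6). For every $\eta>0$,
\[
\sup_\Q\int_\Theta\MM_\vt\big(\|\Pi-\overline\Pi\|>\eta\big)\,\pi(\vt)\,d\vt\to0 .
\]
\end{thm}

\begin{rem}
Theorem \ref{explicit} is an average over the prior. We do not claim it for each fixed $\alpha_0$. Also, our scheme follows the plan of \cite{SWS} but uses different contrasts. In particular, the jump step keeps the Gaussian smoothing, since $F_\alpha$ need not have a density.
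\end{rem}

The next theorem shows that the balance conditions cannot be relaxed, even for constant coefficients. We write $F_0=F_{\alpha_0}$. We say that \emph{merging fails} if the total variation distance between $\widehat{\mathcal N}$ and the $\vt$-marginal of $\Pi$ does not tend to zero in $\PP_0$-probability.

\begin{thm}\label{sharp}
Let $a=\mu$, $b=\sigma$, $c=1$, $\Theta=(-1,1)\times(1/2,2)$ and $\vt_0=(0,1)$. Suppose \eqref{S} and (A4).
\begin{enumerate}
\item[(1)] Let $\limsup\lambda\log n/\sqrt n>0$ and $F_0=\delta_1$. Merging fails for some prior $\Q$ that does not depend on $n$, is carried by a family satisfying (A2), and charges $\{\KL(\alpha_0,\cdot)<\eta\}$ for every $\eta>0$.
\item[(2)] Let $\lambda\ge\sqrt n\log^2n$ and $m=n/\lambda$. Let $F_0=\delta_{1+1/\lambda}$, and let $\Q$ be concentrated on $F=\delta_1$. Then (A1)--(A7) hold except that $m\lambda/n=1$, and merging fails.
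\item[(3)] Let $\lambda=\sqrt{n/\log n}$. Let $F_0$ be the uniform law on $[2,3]$, and let $\Q$ be the Dirichlet process with base measure $F_0$. Then, for every $R>0$,
\[
\Pi\big(|\Gamma^{-1}(\vt-\vt_0)|\le R\big)\to0\qquad\text{in $\PP_0$-probability}.
\]
\end{enumerate}
\end{thm}

\begin{cor}\label{iff}
Under \eqref{S}, the following are equivalent.
\begin{enumerate}
\item[(a)] $\lambda\log n/\sqrt n\to0$.
\item[(b)] $\|\Pi-\widehat\Pi\|\to0$ in $\PP_0$-probability for every model satisfying (A1)--(A4), every fixed $(\vt_0,\alpha_0)$, and every fixed $\Q$ that charges a set on which $\KL(\alpha_0,\cdot)$ is bounded.
\end{enumerate}
\end{cor}

\begin{rem}
The obstruction in Theorem \ref{sharp}(1) does not come from our choice of $\hvt$. Theorem \ref{bvm} applies to the prior concentrated on $F_0$. Hence two jump priors, both having the truth in their Kullback--Leibler support, give different exact posteriors for $\vt$ on the same data. No first stage that ignores the jump prior can reproduce both. Part (3) is a failure of the kind found by Diaconis and Freedman \cite{DF}, here at the level of rates.
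\end{rem}

\subsection{Examples}

We verify (A7) in three situations, assuming (A1)--(A4) and \eqref{S}. We use the entropy inequality
\begin{equation}\label{entropy}
P(A)\le\frac{\mathrm{Ent}(P\mid P')+\log2}{\log(1/P'(A))},
\end{equation}
where $\mathrm{Ent}$ denotes relative entropy.

\subsubsection{Priors with Kullback--Leibler mass}\label{exKL}
Suppose that $\lambda\,\KL(\alpha_0,\cdot)\le Cm$ on a set $\mathcal A_0$ with $\Q(\mathcal A_0)\ge e^{-Cm}$. Stop $X$ when it leaves $\mathcal K$. By Girsanov's formula for the jump measure \cite[Chapter III]{JS}, the stopped law under $\PP_0$ has relative entropy at most $\lambda\,\KL(\alpha_0,\alpha)$ with respect to the stopped law under $\PP_{\vt_0,\alpha}$. By convexity, its entropy with respect to the normalized mixture over $\mathcal A_0$ is at most $Cm$. This mixture is at most $e^{Cm}\MM_{\vt_0}$. Apply \eqref{entropy} to the event that $\bm X\in A_n$ and $X$ stays in $\mathcal K$. Since $X$ stays in $\mathcal K$ with $\PP_0$-probability tending to one, (A7) follows.

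For a fixed prior that charges a set on which $\KL(\alpha_0,\cdot)$ is bounded, we may take $m=\lambda+\log(n/\ve)$. If the mass condition holds with $m=\lambda^{1/(2s+1)}+\log(n/\ve)$, as is typical for smoothness $s>0$, and the densities are uniformly bounded, then Theorem \ref{bvm} applies for $\lambda=o(n^{(2s+1)/(2s+2)})$.

\subsubsection{Parametric families}
Let $\alpha$ be finite-dimensional, and let $\Q$ have a density bounded below near a fixed $\alpha_0$. Suppose (A6) and, for some $\beta>0$,
\[
\|F_\alpha-F_{\alpha_0}\|+\sup_{x\in\mathcal K}|c(x,\alpha)-c(x,\alpha_0)|\le C|\alpha-\alpha_0|^\beta .
\]
Take $m=\log(n/\ve)$, and consider the ball $|\alpha-\alpha_0|^\beta\le n^{-2}$, whose prior mass is at least $n^{-C}$. In the scheme \eqref{euler} below, stopped on leaving $\mathcal K$, changing $F$ costs $O(\lambda n^{-2})$ in total variation. Changing $c$ costs $O(\lambda n^{-3})$ in relative entropy, as one sees by conditioning on $J$. By Lemma \ref{Leuler}, $\|p_{\vt_0,\alpha}-p_{\vt_0,\alpha_0}\|_{L^1}\to0$ uniformly on the ball. Hence $\PP_0(\bm X\in A_n)\le o(1)+n^C\MM_{\vt_0}(\bm X\in A_n)$, which gives (A7).

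This covers the normal, gamma and inverse Gaussian families of \cite{SWS}, on compact parameter sets, in the whole range \eqref{S}. It also covers uniform or constant marks with an unknown amplitude $c(x,\alpha)$.

\subsubsection{Dirichlet process}
Let $c$ be known and let $F_0$ be a probability law. Let $\Q$ be a Dirichlet process whose base measure has bounded support and is at least $c_*F_0$. By the P\'olya urn scheme \cite{BM}, the marginal law of $N$ marks is at least $e^{-CN\log(N+2)}F_0^{\otimes N}$. With probability tending to one there are at most $2\lambda$ jumps. So (A7) holds with $m=\lambda\log\lambda+\log(n/\ve)$, and Theorem \ref{bvm} applies if $\lambda\log^2n/\sqrt n\to0$ and $\ve\lambda\log\lambda\to0$.

\section{Lemma}

Throughout this section (A1)--(A6) are in force, and $(\vt,\alpha)$ denotes the parameter generating the data. A statement holds \emph{with overwhelming probability} (w.o.p.) if, for every $K>0$, its constants and $o(1)$ terms can be chosen deterministic and independent of $(\vt,\alpha)$ so that it fails with $\PP_{\vt,\alpha}$-probability at most $e^{-Km}$ for all large $n$. Since $m\ge\log(n/\ve)$, union bounds over $(n/\ve)^C$ events are harmless.

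Write
\[
\sqrt n\,\big(W_{(k-1+t)h}-W_{(k-1)h}\big)=B_k(t)+t\xi_k,\qquad t\in[0,1].
\]
The Brownian bridges $B_k$, the standard normal variables $\xi_k$ and $J$ are independent. Let $N_k$ be the number of jumps of $J$ in the $k$th interval, and let $\Sigma_k$ be the sum of their absolute values. Put
\[
R_k=1+|\xi_k|+\|B_k\|,\qquad \kappa_k=h+\ve\Sigma_k+\tau R_k,\qquad
\Delta_n=\frac1{\sqrt n}\sum_{k=1}^ns_k(\vt,\xi_k).
\]
Fix $C_1$ such that all eigenvalues of $I(\vt)$, $\vt\in\overline\Theta$, lie in $[2/C_1,C_1/2]$.

Theorems \ref{main}--\ref{explicit} follow from the first three lemmas.

\begin{Lemma}\label{Lfact}
Let $K>0$ and let $\Theta''\subset\Theta$ be compact. There are $U>0$, $\eta_n\to0$ and measurable functions $p^\circ_{\vt,\alpha}(\bm x)\ge0$ with the following properties for large $n$.
\begin{enumerate}
\item[(1)] $\int_{\{\hvt\in\Theta''\}}|p_{\vt,\alpha}-p^\circ_{\vt,\alpha}|\,d\bm x\le e^{-Km}$ for all $\vt\in\Theta$ and all $\alpha$.
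\item[(2)] $p^\circ$ vanishes unless $\hvt\in\Theta''$ and the eigenvalues of $\hI$ lie in $[1/C_1,C_1]$. In that case, for all $v$ and $\alpha$,
\[
p^\circ_{\hvt+\Gamma v,\alpha}=p^\circ_{\hvt,\alpha}\exp\Big\{-\frac12v^\top\hI v+r(v,\alpha,\bm x)\Big\}\one_{\{|v|\le U\sqrt m\}},\qquad |r|\le\eta_n|v| .
\]
\end{enumerate}
\end{Lemma}

\begin{Lemma}\label{Lest}
W.o.p., $|\Delta_n|\le C\sqrt m$, $I_n(\vt)=I(\vt)+o(1)$, $\hI=I_n(\vt)+o(m^{-1/2})$, and
\[
\hI\,\Gamma^{-1}(\hvt-\vt)=\Delta_n+o(1).
\]
\end{Lemma}

The function $\overline p_{\vt,\alpha}$ is the density of the scheme
\begin{equation}\label{euler}
\overline X_k=\Phi_h(\overline X_{k-1},\mu)+\tau b(\overline X_{k-1},\sigma)\xi_k+\ve c(\overline X_{k-1},\alpha)(J_{kh}-J_{(k-1)h}),\qquad \overline X_0=x_0 .
\end{equation}

\begin{Lemma}\label{Leuler}
$\sup_{\vt,\alpha}\|p_{\vt,\alpha}-\overline p_{\vt,\alpha}\|_{L^1}\to0$.
\end{Lemma}

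The remaining lemmas support these three. In them we assume in addition that $a$, $b$, $c$ and the derivatives named in (A1) and (A2) are bounded. Section 5.1 removes this restriction. For $\vt'=\vt+\Gamma u\in\overline\Theta$, with $u=(u_1,u_2)$, put
\[
r_k=\frac{b_k(\sigma)}{b_k(\sigma')},\qquad
e_k=\frac{a_n(X_{(k-1)h},\mu)-a_n(X_{(k-1)h},\mu')}{\ve\sqrt n\,b_k(\sigma')},\qquad
Z_k^*(\vt')=r_k\xi_k+e_k .
\]
Note that $Z_k(\vt')=r_kZ_k(\vt)+e_k$ and $|r_k-1|+|e_k|\le C|u|/\sqrt n$.

\begin{Lemma}\label{Lpilot}
W.o.p., $|\Gamma^{-1}(\tvt-\vt)|\le C\sqrt m$.
\end{Lemma}

\begin{Lemma}\label{Lgauss}
Let $U>0$, and let $\mathcal D$ be either $\{1,\dots,n\}$ or $\{k:N_k=0\}$. W.o.p., $|\Delta_n|\le C\sqrt m$ and, uniformly in $|u|\le U\sqrt m$,
\[
\frac1{\sqrt n}\sum_{k\in\mathcal D}s_k\big(\vt',Z_k^*(\vt')\big)=\Delta_n-I_n(\vt)u+o(1).
\]
\end{Lemma}

Next consider a single sampling interval and drop the index $k$. Fix the starting point $x$, the jump times, the marks $z_1,\dots,z_N$ and the bridge $B$. Let $G(\xi,\vt)$ be the value of the solution at the end of the interval.

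\begin{Lemma}\label{Lpath}
There are $\rho_0>0$ and a version of $G$ that is $C^2$ in $(\xi,\vt)$ on the region
\begin{equation}\label{region}
h+\ve\Sigma\le\rho_0,\qquad\tau\|B\|\le1/2,\qquad\tau|\xi|\le1/2 .
\end{equation}
On this region $\partial_\xi G\ge c_*\tau$ and, with all coefficients evaluated at $x$,
\begin{align*}
\tau^{-1}\partial_\xi G&=b+O(\kappa),& \tau^{-1}\partial_\xi^2G&=O(\tau),\\
h^{-1}\partial_\mu G&=\partial_\mu a_n+O(\kappa),& \tau^{-1}\partial_\mu\partial_\xi G&=O(h),\\
\tau^{-1}\partial_\sigma G&=\xi\,\partial_\sigma b+O(\kappa R),& \tau^{-1}\partial_\sigma\partial_\xi G&=\partial_\sigma b+O(\kappa).
\end{align*}
Moreover,
\begin{equation}\label{value}
G=\Phi_h(x,\mu)+\tau b\xi+\ve c\sum_jz_j+O\big(\tau\kappa R+h\ve\Sigma+\ve^2\Sigma^2\one_{\{N\ge2\}}\big).
\end{equation}
All constants are deterministic and uniform in $(x,\vt,\alpha)$.
\end{Lemma}

\begin{Lemma}\label{Lbasic}
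\begin{enumerate}
\item[(1)] W.o.p.,
\begin{gather*}
\sum_k(N_k+\Sigma_k)\le C(\lambda+m),\qquad \max_kR_k^2+\sum_k\xi_k^2\one_{\{|\xi_k|>T/2\}}\le Cm,\\
\sum_kR_k^3\le Cn,\qquad \sum_k\kappa_kR_k^2=o(\sqrt n).
\end{gather*}
\item[(2)] W.o.p., $\sup_t|X_t-x_t^\mu|=o(1)$.
\item[(3)] Let $\beta_n$ be the supremum of $\PP_{\vt,\alpha}(N_1\ge1,\ |Z_1(\vt)|\le2T)$ over all starting points and parameters. Then $\sqrt n\,\beta_n\log n\to0$.
\end{enumerate}
\end{Lemma}

\section{Proof}

\subsection{Reduction to bounded coefficients}
Let $\chi:\RR\to\mathcal K$ be smooth, with bounded derivatives, and equal to the identity within distance $1$ of the paths $x^\mu$. Replacing $x$ by $\chi(x)$ in $a$, $b$ and $c$ gives a model with bounded coefficients that satisfies the same assumptions. By Lemma \ref{Lbasic}(2), its solution stays w.o.p.\ within distance $1/2$ of the paths. On that event the two solutions, and all our statistics, coincide for large $n$. The same applies to \eqref{euler}.

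Hence Lemmas \ref{Lfact}--\ref{Leuler} for the bounded model imply them for the original one. In Lemma \ref{Lfact} we multiply $p^\circ$ by the indicator that all observations are within distance $1/2$ of the paths. We prove all lemmas for bounded coefficients.

\subsection{Proof of the main theorems}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $K$ and $\vt_0\in\Theta'$. Let $\Theta''\subset\Theta$ be a compact neighbourhood of $\Theta'$, and apply Lemma \ref{Lfact} with $K+2d+q+3$ in place of $K$. The set $\mathcal G=\{\vt_0\}\cup(\Theta\cap(\ve/n)\mathbb Z^d)$ has at most $Ce^{dm}$ points. Define the following functions of $\bm x$:
\[
\mathsf p=\int p_{\vt_0,\alpha}\,\Q(d\alpha),\quad
\mathsf e_\vt=\int|p_{\vt,\alpha}-p^\circ_{\vt,\alpha}|\,\Q(d\alpha),\quad
\mathsf e=\int_\Theta\mathsf e_\vt\,\pi(\vt)d\vt+\sum_{\vt\in\mathcal G}\mathsf e_\vt .
\]
Since $\mathsf p$ is the density of $\bm X$ under $\MM_{\vt_0}$,
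\[
\MM_{\vt_0}\big(\hvt\in\Theta'',\ \mathsf e\ge e^{-(d+q+1)m}\mathsf p\big)\le e^{(d+q+1)m}\int_{\{\hvt\in\Theta''\}}\mathsf e\,d\bm x\le Ce^{-(K+2)m}.
\]
By Lemma \ref{Lest}, $\hvt\in\Theta''$ w.o.p. So, outside a set of $\MM_{\vt_0}$-probability at most $e^{-Km}$,
\begin{equation}\label{goodx}
\hvt\in\Theta'',\qquad \mathsf e<e^{-(d+q+1)m}\mathsf p<\infty .
\end{equation}
It suffices to show that $\mathfrak d_q=o(1)$ on \eqref{goodx}, uniformly in $\Q$ and $\vt_0$.

Let $H=\int p^\circ_{\hvt,\alpha}\Q(d\alpha)$. Lemma \ref{Lfact}(2) and $\det\Gamma\ge e^{-dm}$ give
\[
\frac{\mathsf p}2\le\int p^\circ_{\vt_0,\alpha}\,\Q(d\alpha)\le2H,\qquad
\iint p^\circ_{\vt,\alpha}\,\pi(\vt)d\vt\,\Q(d\alpha)\ge c_*H\det\Gamma\ge c_*e^{-dm}\mathsf p .
\]
The first integral is positive and finite, so $H$ is finite by the same lemma. Let $\Pi^\circ$ and $\Q^\circ$ be the normalizations of $p^\circ_{\vt,\alpha}\pi(\vt)d\vt\,\Q(d\alpha)$ and $p^\circ_{\hvt,\alpha}\Q(d\alpha)$. The normalizations of nonnegative functions $F$ and $F'$ differ in $L^1$ by at most $2\|F-F'\|_{L^1}/\|F'\|_{L^1}$. Since $\hvt\in\mathcal G$, we obtain
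\[
\|\Pi-\Pi^\circ\|\le Ce^{-(q+1)m},\qquad\|\Q(\cdot\mid\hvt)-\Q^\circ\|\le Ce^{-m}.
\]
The weight in $\mathfrak d_q$ is at most $Ce^{qm}$ on $\Theta$, and its integral under $\widehat{\mathcal N}$ is bounded. We may therefore replace $\Pi$ by $\Pi^\circ$ and $\widehat\Pi$ by $\widehat{\mathcal N}\otimes\Q^\circ$.

In the variable $v=\Gamma^{-1}(\vt-\hvt)$, the density of $\Pi^\circ$ with respect to $\widehat{\mathcal N}\otimes\Q^\circ$ is proportional to
\[
\one_{\{|v|\le U\sqrt m\}}\,\frac{\pi(\hvt+\Gamma v)}{\pi(\hvt)}\,e^{r(v,\alpha,\bm x)} .
\]
Here $m\to\infty$, $|r|\le\eta_n|v|$, and $\Gamma v\to0$ uniformly on $|v|\le U\sqrt m$. This function therefore tends to $1$ in $L^1$ with weight $(1+|v|)^q$, uniformly. The theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bvm}]
Part (1) follows from Theorem \ref{main} and (A7).

For bounded coefficients, $\Delta_n$ is a martingale sum whose terms have fourth moments $O(n^{-2})$. Its predictable covariance is $I_n(\vt_0)$. The martingale central limit theorem and Lemma \ref{Lest} give the limits of $\hI$ and $\hvt$. Also $|\Gamma^{-1}(\int\vt\,d\Pi-\hvt)|\le\mathfrak d_1$. This proves (2).

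Let $v_0=\Gamma^{-1}(\vt_0-\hvt)$. On \eqref{goodx}, $\Q(\cdot\mid\vt_0)$ is within $o(1)$ of the normalization of $p^\circ_{\vt_0,\alpha}\Q(d\alpha)$. The density of the latter with respect to $\Q^\circ$ lies between $e^{-2\eta_n|v_0|}$ and $e^{2\eta_n|v_0|}$. Hence (A7) applies to the event that $|v_0|\le R$ and the distance in (3) exceeds $\eta$. Since $v_0$ is tight, (3) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{explicit}]
The proof of Theorem \ref{main} uses the dynamics only through the Markov structure and Lemmas \ref{Lpath} and \ref{Lbasic}. For the scheme \eqref{euler}, Lemma \ref{Lpath} holds with zero remainders, and the proof of Lemma \ref{Lbasic} covers it too. So Theorem \ref{main} holds for the scheme. Its exact posterior $\Pi'$ therefore satisfies $\|\Pi'-\overline\Pi\|\to0$ in probability under its marginal law, uniformly in $\Q$, as we see by letting $\Theta'$ increase to $\Theta$.

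By Lemma \ref{Leuler}, the joint laws of $(\vt,\alpha,\bm X)$ in the two models differ by $o(1)$ in total variation. The same is then true of the marginal laws of $\bm X$. The mean of $\|\Pi-\Pi'\|$ is at most twice the distance between the joint laws. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Write $\mu=\ve u$ and $\sigma=1+v/\sqrt n$, and let $\varphi_{u,v}$ be the density of $\mathcal N(u/\sqrt n,\sigma^2)$. The variables
\[
Y_k=\tau^{-1}(X_{kh}-X_{(k-1)h})=u/\sqrt n+\sigma\xi_k+\sqrt n\,(J_{kh}-J_{(k-1)h})
\]
are i.i.d. All estimates below are uniform over bounded sets of $(u,v)$. We work on the event $\{\max|\xi_k|\le2\sqrt{\log n},\ \max N_k\le\log n\}$, whose $\PP_0$-probability tends to one.

Lemma \ref{Lest} applies to the family $\{F_0\}$, with (A6)(ii) and $m=\log(n/\ve)$. So the density of $(u,v)$ under $\widehat{\mathcal N}$ is proportional to $\exp\{\mathcal L(u,v)+o_p(1)\}$, where
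\[
\mathcal L(u,v)=\frac u{\sqrt n}\sum_k\xi_k-\frac{u^2}2+\frac v{\sqrt n}\sum_k(\xi_k^2-1)-v^2 .
\]
The mass that $\widehat{\mathcal N}$ gives to the unit disc is bounded away from zero in probability. Consequently, merging fails if, along a subsequence, the posterior conditioned on that disc is asymptotically proportional to $e^{\mathcal L}$ times the exponential of a fixed nonzero linear function.

For (1) and (2) we need the likelihood of
\begin{equation}\label{twoatoms}
F=\delta_1+(n\nu/\lambda)\,\delta_{\ell/\sqrt n},\qquad \ell=\sqrt{\log n}/10,\quad 0\le\nu\le\lambda/n .
\end{equation}
Let $\Po_\nu$ denote the Poisson probabilities and put $\phi(y)=\sum_{l\ge0}\Po_\nu(l)\varphi_{u,v}(y-l\ell)$. The density of $Y_k$ under $F$ is $\sum_j\Po_{\lambda/n}(j)\phi(y-j\sqrt n)$. Suppose that $Y_k=\sqrt nN_k+\xi_k'$ with $|\xi_k'|\le2\log n$. The term $j=N_k$ is at least $e^{-C\log^2n}$. The others sum to at most $\sup_{|y|\ge\sqrt n/2}\phi(y)\le e^{-n^{1/3}}$. So the likelihood is
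\begin{equation}\label{reduced}
(1+o(1))\prod_k\Po_{\lambda/n}(N_k)\,\phi(\xi_k').
\end{equation}

\emph{Part (2).} Here $\nu=0$ and $\xi_k'=\xi_k+tN_k$, with $t=\sqrt n/\lambda\to0$. Conditioning on the $N_k$ shows that the law of $\bm X$ under $\PP_0$ has relative entropy at most $\frac12t^2\sum_k\EE N_k^2\le n/\lambda$ with respect to its law under $\MM_{\vt_0}$. So (A7) follows from \eqref{entropy}. The other assumptions follow from \eqref{S} and $\lambda\ge\sqrt n\log^2n$. We have
\[
n^{-1/2}\sum_k(\xi_k'-\xi_k)=1+o_p(1),\qquad n^{-1/2}\sum_k(\xi_k'^2-\xi_k^2)=o_p(1).
\]
Thus \eqref{reduced} is proportional to $\exp\{\mathcal L(u,v)+u+o_p(1)\}$, and merging fails.

\emph{Part (1).} Choose $\gamma>0$ and a subsequence along which $\nu=\gamma/(\sqrt n\,\ell^2)\le\lambda/n$. Let $F^{(n)}$ be given by \eqref{twoatoms}. Now $\xi_k'=\xi_k$, and the likelihood ratio of $(\vt,F^{(n)})$ to $(\vt_0,F_0)$ is $\exp\{\mathcal L+S+o_p(1)\}$, where
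\[
S(u,v)=\sum_k\log\sum_{l\ge0}\Po_\nu(l)e^{w_{k,l}},\qquad
w_{k,l}=\frac{l\ell(\xi_k-u/\sqrt n)-l^2\ell^2/2}{\sigma^2}.
\]
For large $n$ we have $\nu\le n^{-1/2}$, $e^{w_{k,l}}\le n^{0.21l}$ and $|\nabla w_{k,l}|\le Cl^2n^{-1/2}\log n$. Therefore
\[
\nabla S=\nu\sum_ke^{w_{k,1}}\nabla w_{k,1}+O(n^{-0.08}\log n).
\]
Evaluating the main term at $(u,v)=0$ changes it by $O(n^{-0.29}\log^2n)$. With $E_k=e^{\ell\xi_k-\ell^2/2}$ we get
\[
\nabla S=-\frac{\gamma}{\ell^2}\cdot\frac1n\sum_kE_k\,(\ell,\ 2\ell\xi_k-\ell^2)+o(1)=(0,-\gamma)+o_p(1),
\]
because the summands have mean $(\ell,\ell^2)$ and variance $O(\ell^4n^{1/100})$. Also
\[
S(0,0)\ge\sum_k\{\nu(E_k-1)-\nu^2E_k^2\}=O_p(n^{1/100}).
\]
So $F^{(n)}$ tilts the posterior by $e^{-\gamma v}$, and its likelihood ratio is at least $\exp\{-O_p(n^{1/100})\}$.

It remains to build one prior under which $F^{(n)}$ dominates. Take $n_1<n_2<\cdots$ in the subsequence, with $n_{j+1}\ge n_j^2$. Up to normalization, give weight $\exp(-n_j^{1/4})$ to $F^{(n_j)}$ and weight $\exp(-n_j^{1/2})$ to $F_j'=\delta_1+2^{-j}\delta_{1/4}$. The divergence of $F_j'$ from $F_0$ is $2^{-j}$, which gives the support property.

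Each atom of $\Q$ with index $i<j$ has the form $\delta_1+\theta\delta_y$, with $\theta>0$ and $0<y\le1/4$ already fixed. Consider the event that no $Y_k/\sqrt n$ lies in any of these intervals $[y/2,3y/2]$. Its $\PP_0$-probability tends to one as $n\to\infty$. Under the atom $\delta_1+\theta\delta_y$, with $(u,v)$ in the unit disc, its probability is at most $(1-c_*\theta\lambda/n)^n$. Since $\lambda\ge c_*\sqrt n/\log n$, we can choose $n_j$ so that the first probability exceeds $1-1/j$ and the second is below $\exp(-n_j^{0.4})$.

The other atoms, apart from $F^{(n_j)}$, have total weight $O(\exp(-n_j^{1/2}))$. Integrate the likelihood ratio at $n=n_j$ over the unit disc and against $\Q$. By Markov's inequality, all atoms other than $F^{(n_j)}$ contribute $O_p(e^{-n^{0.4}})$. The atom $F^{(n_j)}$ contributes at least $e^{-2n^{1/4}}$ with probability tending to one. Hence the conditioned posterior is asymptotically proportional to $e^{\mathcal L-\gamma v}$, and merging fails.

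\emph{Part (3).} Since $\lambda^2/n\to0$, we may assume that no interval contains two jumps and that the number $N$ of jumps is at most $2\lambda$. Let $y_1,\dots,y_N$ be the values of $Y_k$ on the jump intervals. Put
\[
V(u,v)=\EE\prod_{i=1}^N\varphi_{u,v}(y_i-\sqrt nz_i),
\]
where the expectation is over a P\'olya sequence $(z_i)$. By \cite{BM}, a partition of $\{1,\dots,N\}$ into blocks $A$ has probability $\prod_A(|A|-1)!/N!$, and the blocks receive independent values from $F_0$. The partition into singletons shows that $V\ge e^{-CN\log n}$.

For every law $F$ on $[2,3]$, the density of $Y_k$ is at most $1$, and the terms with a wrong number of jumps contribute at most $e^{-c_*n}$ to it. Since $N\log n=o(n)$, the likelihood integrated against $\Q$ is proportional to
\begin{equation}\label{dplik}
(1+o(1))\,V(u,v)\prod_{k:N_k=0}\varphi_{u,v}(\xi_k).
\end{equation}
The logarithmic gradient of the last product is $O_p(1)$. Let $\langle\cdot\rangle$ denote expectation under the law of $(z_i)$ tilted by the integrand of $V$, and let $\zeta_i=y_i-u/\sqrt n-\sqrt nz_i$. Then
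\begin{equation}\label{dpscore}
\partial_v\log V=\frac{1}{\sigma\sqrt n}\Big(\sigma^{-2}\Big\langle\sum_i\zeta_i^2\Big\rangle-N\Big).
\end{equation}

Put $L=\sqrt{\log n}$ and cut $[2.1\sqrt n,2.9\sqrt n]$ into cells $[s,s+3L)$. Call a cell \emph{paired} if it contains exactly two of the $y_i$, one in $s+[L,5L/4]$ and one in $s+[7L/4,2L]$. Up to an event of vanishing probability, the $y_i$ form a Poisson process whose intensity on these cells is $(1+o(1))/L$. So there are at least $c_*\lambda$ paired cells with probability tending to one. The two points of such a cell are within distance $L$ of each other, and each is at distance at least $L/2$ from every other point.

Suppose that both are singletons in a partition. Merging them leaves the prior probability of the partition unchanged. It replaces a factor of at most $n^{-1}$ in its contribution to $V$ by a factor of at least $c_*n^{-1/2}e^{-L^2/(4\sigma^2)}\ge c_*n^{-5/6}$. Merging is injective, so the tilted probability that both are singletons is $O(n^{-1/6})$.

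Now take a block of size at least two that contains $j\ge1$ points of paired cells. By the separation property, at least $\max(1,j-1)\ge j/2$ of its members have $|\zeta_i|\ge L/4$. Hence $\langle\sum_i\zeta_i^2\rangle\ge c_*\lambda\log n$, and \eqref{dpscore} gives $\partial_v\log V\ge c_*\sqrt{\log n}$. By \eqref{dplik}, the ratio of the posterior densities at $(u,v+1)$ and $(u,v)$ tends to infinity, uniformly on bounded sets. The posterior mass of every bounded set therefore tends to zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{iff}]
Under (a), the sequence $m=\lambda+\log(n/\ve)=O(\lambda)$ satisfies (A5), and (A6)(i) holds. Section \ref{exKL} gives (A7), so Theorem \ref{bvm} gives (b). If (a) fails, Theorem \ref{sharp}(1) contradicts (b).
\end{proof}

\subsection{Proof of Lemmas \ref{Lfact}--\ref{Leuler}}

\begin{proof}[Proof of Lemma \ref{Lfact}]
Let $\omega=(J,B_1,\dots,B_n)$. Its law depends on $\alpha$ but not on $\vt$. Given $\bm x=(x_1,\dots,x_n)$, let $G_k$ be the map of Lemma \ref{Lpath} for the $k$th interval, started at $x_{k-1}$. Suppose that $\omega$ satisfies the first two inequalities of \eqref{region} for every $k$, and that each equation $G_k(\xi,\vt)=x_k$ has a solution $\Xi_k(\vt)$ with $\tau|\Xi_k|<1/2$. The solution is then unique, and we put
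\[
L(\vt)=L(\vt,\alpha,\omega,\bm x)=\prod_{k=1}^n\frac{\varphi(\Xi_k(\vt))}{\partial_\xi G_k(\Xi_k(\vt),\vt)} .
\]
Otherwise put $L(\vt)=0$. By a triangular change of variables, $L(\vt)$ is the conditional density, given $\omega$, of the law of $\bm X$ restricted to the event that \eqref{region} holds for all $k$.

Call $(\alpha,\omega,\bm x)$ \emph{regular} if $\hvt\in\Theta''$, the eigenvalues of $\hI$ lie in $[1/C_1,C_1]$, and $L$ is positive on $\{\hvt+\Gamma v:|v|\le U\sqrt m\}$ with
\begin{equation}\label{regular}
\big|\Gamma\partial_\vt\log L(\hvt+\Gamma v)+\hI v\big|\le\eta_n .
\end{equation}
Regularity does not refer to the parameter $\vt$ that generated the data. Define
\[
p^\circ_{\vt,\alpha}(\bm x)=\one_{\{|\Gamma^{-1}(\vt-\hvt)|\le U\sqrt m\}}\int L(\vt,\alpha,\omega,\bm x)\,\one_{\{\text{regular}\}}\,\PP_\alpha(d\omega).
\]
Integrating \eqref{regular} along a segment, and then over $\omega$, gives property (2). The integral in property (1) is the probability that $\hvt\in\Theta''$ but one of three things fails: \eqref{region} for all $k$, the bound $|\Gamma^{-1}(\vt-\hvt)|\le U\sqrt m$, or regularity. The first holds w.o.p.\ by Lemma \ref{Lbasic}(1) and (A5). The second, for a suitable $U$, and the bound on $\hI$ hold by Lemma \ref{Lest}. It remains to prove \eqref{regular}.

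Implicit differentiation, Lemma \ref{Lpath} and the identity $\ve h/\tau=n^{-1/2}$ give
\begin{align}
\Gamma\partial_\vt\Xi_k&=-n^{-1/2}\big\{(f_k,\,g_k\Xi_k)+O(\kappa R)\big\},\label{dXi}\\
\Gamma\partial_\vt\log\frac{\varphi(\Xi_k)}{\partial_\xi G_k(\Xi_k,\cdot)}&=n^{-1/2}\big\{s_k(\cdot,\Xi_k)+O(\kappa R^2)\big\},\label{dl}
\end{align}
where $\kappa$ and $R$ are computed with $\Xi_k$ in place of $\xi_k$.

Let $\vt'=\vt+\Gamma u\in\Theta$ with $|u|\le2U\sqrt m$, and follow \eqref{dXi} along the segment from $\vt$ to $\vt'$. The initial value is $\Xi_k(\vt)=\xi_k$. Since $|u|/\sqrt n\to0$, Gronwall's inequality gives $R\le2R_k$ along the segment. As $\tau\max R_k=o(1)$, the solution stays inside the region \eqref{region} and exists on the whole segment. In particular $L(\vt')>0$.

The function $Z_k^*$ solves \eqref{dXi} without the remainder, with the same initial value. Hence $\Xi_k(\vt')-Z_k^*(\vt')=O(\kappa_kR_k)$. Sum \eqref{dl} over $k$ and use Lemmas \ref{Lbasic}(1) and \ref{Lgauss}. W.o.p., and uniformly in $u$,
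\[
\Gamma\partial_\vt\log L(\vt')=\frac1{\sqrt n}\sum_k\big\{s_k(\vt',Z_k^*(\vt'))+O(\kappa_kR_k^2)\big\}=\Delta_n-I_n(\vt)u+o(1).
\]
Take $u=\Gamma^{-1}(\hvt-\vt)+v$. By Lemma \ref{Lest}, the right side is $-\hI v+o(1)$. This is \eqref{regular}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lest}]
The bound on $\Delta_n$ is part of Lemma \ref{Lgauss}, and Lemma \ref{Lbasic}(2) gives $I_n(\vt)=I(\vt)+o(1)$. Put $\widetilde u=\Gamma^{-1}(\tvt-\vt)$. By Lemma \ref{Lpilot}, $|\widetilde u|\le C\sqrt m$. So
\[
|\hI-I_n(\vt)|\le C(\ve+n^{-1/2})\sqrt m=o(m^{-1/2}).
\]
Also $Z_k(\tvt)=(1+o(1))Z_k(\vt)+o(1)$, uniformly in $k$. If $N_k=0$, then \eqref{value} gives
\begin{equation}\label{nojump}
Z_k(\tvt)-Z_k^*(\tvt)=O(\kappa_kR_k)=o(1).
\end{equation}

We compare the indices kept in \eqref{onestep} with $\{k:N_k=0\}$. A kept index with $N_k\ge1$ has $|Z_k(\vt)|\le2T$. By the Markov property, the exponential of the number of indices with $N_k\ge1$ and $|Z_k(\vt)|\le2T$ has mean at most $(1+2\beta_n)^n$. So this number is w.o.p.\ at most $2n\beta_n+Cm$. Each such index contributes $O(\log n)$ to the sum. Their total is $o(\sqrt n)$ by Lemma \ref{Lbasic}(3) and (A5).

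A discarded index with $N_k=0$ has $|\xi_k|>T/2$, and its term is $O(\xi_k^2)$. The total of these terms is $O(m)=o(\sqrt n)$.

We may thus sum over $\{k:N_k=0\}$ in \eqref{onestep}. By \eqref{nojump} and Lemmas \ref{Lbasic}(1) and \ref{Lgauss}, the normalized sum is $\Delta_n-I_n(\vt)\widetilde u+o(1)$. Rounding changes $\Gamma^{-1}\hvt$ by $o(1)$. Hence
\[
\hI\,\Gamma^{-1}(\hvt-\vt)=\Delta_n+(\hI-I_n(\vt))\widetilde u+o(1)=\Delta_n+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{Leuler}]
As in Cl\'ement \cite{Cl}, we bound the Hellinger distance of one step. The probability that \eqref{region} fails is $O(\ve^2\lambda h+\tau^2)$, by Chebyshev's inequality. Fix jumps and a bridge that satisfy it. For $\tau|\xi|\le1/2$ let
\[
\Upsilon(\xi)=\frac{G(\xi,\vt)-\Phi_h(x,\mu)-\ve c\sum_jz_j}{\tau b},
\]
and extend $\Upsilon$ to $\RR$ with slope $1$. By Lemma \ref{Lpath}, $c_*\le\Upsilon'\le C$, $\Upsilon'-1=O(\kappa)$, and
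\[
\Upsilon(\xi)-\xi=O\big(\kappa R+\sqrt h\,\Sigma+\ve\sqrt n\,\Sigma^2\one_{\{N\ge2\}}\big).
\]
Gaussian integration by parts shows that the relative entropy of $\Upsilon(\xi)$ with respect to $\xi$ equals
\[
\EE\big[\tfrac12(\Upsilon(\xi)-\xi)^2+\Upsilon'(\xi)-1-\log\Upsilon'(\xi)\big].
\]
This bounds the squared Hellinger distance, which is jointly convex. Average over the jumps and the bridge, using $\EE\Sigma^2=O(\lambda h)$ and $\EE[\Sigma^4;N\ge2]=O(\lambda^2h^2)$. The squared Hellinger distance between the two transition laws is then at most $Ch(\lambda h+\ve^2\lambda^2)$, uniformly in $x$.

Integrating one coordinate at a time, the Hellinger affinity of $p_{\vt,\alpha}$ and $\overline p_{\vt,\alpha}$ is at least $\{1-Ch(\lambda h+\ve^2\lambda^2)\}^n$. This tends to $1$.
\end{proof}

\subsection{Proof of Lemmas \ref{Lpilot}--\ref{Lbasic}}

\begin{proof}[Proof of Lemma \ref{Lpilot}]
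Fix $\vt'=\vt+\Gamma u\in\overline\Theta$ and write $Z_k=Z_k(\vt)$. Then
\[
\Psi(\vt')-\Psi(\vt)=\sum_kb_k(\sigma)^{-1/2}\psi_k(Z_k),\qquad
\psi_k(z)=r_k^{1/2}e^{-(r_kz+e_k)^2/2}-e^{-z^2/2}.
\]
Put $D_k=\min(1,|r_k-1|+|e_k|)$. The two terms of $\psi_k$ have the same $L^2$ norm, and $r_k$ stays in a compact subset of $(0,\infty)$. Therefore
\[
\int\psi_k\varphi\,dz=-\frac{\|\psi_k\|_{L^2}^2}{2\sqrt{2\pi}}\le-c_*D_k^2,\qquad|\psi_k|+|\psi_k'|\le CD_k .
\]
If $D_k\le1/4$, then also $|\psi_k(z)|\le CD_ke^{-z^2/8}$.

Take conditional expectations given the past up to time $(k-1)h$. On $\{N_k=0\}$, replacing $Z_k$ by $\xi_k$ costs $O(D_k(h+\tau))$, by \eqref{value}. The event $\{N_k\ge1\}$ contributes $O(D_k(\beta_n+n^{-8}))$ if $D_k\le1/4$, and $O(\lambda/n)=o(D_k^2)$ otherwise. So the conditional mean of the $k$th summand is at most $-c_*D_k^2+CD_k/\sqrt n$, and hence at most $-c_*D_k^2+C/n$.

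Since $e^y\le1+y+y^2$ for $|y|\le1$, there is a fixed $t>0$ such that
\[
\EE\exp\Big\{t\big(\Psi(\vt')-\Psi(\vt)\big)+c_*\sum_kD_k^2\Big\}\le C .
\]
Both $\Psi$ and $\sum_kD_k^2$ are Lipschitz in $\vt'$, with deterministic constant $Cn/\ve$. A union bound over a net of mesh $\ve/n$ shows that, w.o.p.,
\begin{equation}\label{pilotbound}
\Psi(\vt')-\Psi(\vt)\le-c_*\sum_kD_k^2+Cm\qquad\text{for all }\vt'\in\overline\Theta .
\end{equation}

By (A3) and compactness, $\int_0^1|a(x_t^\mu,\mu')-a(x_t^\mu,\mu)|^2dt\ge c_*|\mu'-\mu|^2$. The difference quotients in $\mu$ are uniformly Lipschitz in $x$, and $\partial_\mu a_n=\partial_\mu a+O(h)$. So Lemma \ref{Lbasic}(2) gives $\sum_ke_k^2\ge c_*|u_1|^2$. Since $e_k^2\le C|u_1|^2/n$, a fixed positive fraction of the indices have $e_k^2\ge c_*|u_1|^2/n$. The same argument applies to $r_k-1$ and $u_2$. Thus $\sum_kD_k^2\ge c_*\min(|u|^2,n)$.

For any fixed $U$ and large $n$, \eqref{pilotbound} now gives $\Psi(\vt')-\Psi(\vt)\le-(c_*U^2-C)m$ whenever $|u|\ge U\sqrt m$. On the set $|\vt'-\vt|\le\ve/n$, which has prior mass at least $e^{-Cm}$, this difference is at least $-C$. Finally $|u|\le Ce^m$ on $\overline\Theta$. Taking $U$ large proves the lemma.
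\end{proof}

\begin{proof}[Proof of Lemma \ref{Lgauss}]
Condition on $J$. Let $y_k$ and $y_k'$ be predictable and bounded by $1$, and let $A$ be a $J$-measurable set of indices. The conditional moment generating function of $y_k\xi_k+y_k'(\xi_k^2-1)$ is at most $e^{Ct^2}$ for $|t|\le1/4$. Hence, w.o.p.,
\begin{equation}\label{bernstein}
\Big|\sum_{k\in A}\{y_k\xi_k+y_k'(\xi_k^2-1)\}\Big|\le C\big(\sqrt{m|A|}+m\big).
\end{equation}
This gives $|\Delta_n|\le C\sqrt m$.

Let primes on $f_k$ and $g_k$ denote evaluation at $\vt'$. Then
\[
s_k(\vt',Z_k^*)-s_k(\vt,\xi_k)=y_k\xi_k+y_k'(\xi_k^2-1)+y_k'',
\]
where
\[
y_k=(f_k'r_k-f_k,\ 2g_k'r_ke_k),\quad y_k'=(0,\ g_k'r_k^2-g_k),\quad y_k''=\big(f_k'e_k,\ g_k'(r_k^2+e_k^2-1)\big).
\]
Put $\epsilon_n=(\ve+n^{-1/2})\sqrt m$, so that $\epsilon_n\sqrt m\to0$. Taylor's formula gives $|y_k|+|y_k'|\le C\epsilon_n$ and
\[
\sqrt n\,y_k''=-\big(f_k^{\otimes2}u_1,\ 2g_k^{\otimes2}u_2\big)+O(\epsilon_n\sqrt m).
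\]
So \eqref{bernstein} proves the claim for $\mathcal D=\{1,\dots,n\}$ and fixed $u$.

The set $A=\{k:N_k\ge1\}$ has w.o.p.\ at most $C(\lambda+m)$ elements. By \eqref{bernstein} and the bound on $y_k''$, its contribution to the normalized sum is
\[
O\big(\sqrt{m(\lambda+m)/n}+\sqrt m\,(\lambda+m)/n\big)=o(1).
\]
To obtain uniformity in $u$, apply these bounds on a net of mesh $1/n$. The discretization error is $O(n^{-3/2}\sum_kR_k^2)=o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lpath}]
Rescale the interval to $[0,1]$, let $t_j$ be the jump times, and put $w(t)=\tau(B(t)+t\xi)$. Let $D(y,v)$ solve $\partial_vD=b(D,\sigma)$ with $D(y,0)=y$. Then $\partial_yD=b(D,\sigma)/b(y,\sigma)$ is bounded above and below. By It\^o's formula, the solution is $D(Y_t,w(t))$, where
\begin{equation}\label{doss}
Y_t=x+\int_0^t(hA+\tau^2A^0)(Y_s,w(s))\,ds+\sum_{t_j\le t}\ve z_jA^j(Y_{t_j-},w(t_j)).
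\end{equation}
Here, with $D=D(y,v)$,
\[
A=\frac{a(D)}{\partial_yD},\qquad A^0=-\frac{(b\,\partial_xb)(D)}{2\partial_yD},\qquad
A^j=c(D)\int_0^1(\partial_yD)\big(D+t\ve z_jc(D),-v\big)\,dt .
\]
For $|v|\le1$ and $\ve|z_j|\le1$, these functions and their first two derivatives in $(y,v,\vt)$ are bounded. At $v=0$ we have $A=a$ and $A^j=c$, which do not depend on $\sigma$.

Write $w(t)=\zeta_1B(t)/\|B\|+\zeta_2t$, with $\zeta_1=\tau\|B\|$ and $\zeta_2=\tau\xi$, and put $\rho=h+\ve\Sigma$. Equation \eqref{doss} is driven by a measure of total mass $O(\rho)$. By Gronwall's inequality, $Y-x$ and its first two derivatives in $(\zeta_1,\zeta_2,\vt)$ are $O(\rho)$.

The parameter $\mu$ enters only through $hA$. So the derivatives that involve $\mu$ are $O(h)$, and
\[
\partial_\mu Y_1=h\{\partial_\mu a(x,\mu)+O(\kappa)\}.
\]
At $\zeta_1=\zeta_2=0$, the parameter $\sigma$ enters only through $\tau^2A^0$, so that $\partial_\sigma Y_1=O(\tau^2)$ there. The bound on second derivatives then gives $\partial_\sigma Y_1=O(\tau^2+\rho\tau R)$ in general.

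Now $G=D(Y_1,\zeta_2)$. Hence $G-x=O(\kappa)$ and
\[
\tau^{-1}\partial_\xi G=b(G,\sigma)+\partial_yD\cdot\partial_{\zeta_2}Y_1=b(G,\sigma)+O(\rho),
\]
which is at least $c_*$ if $\rho_0$ is small. We also have $\partial_yD=1+O(\zeta_2)$ and $\partial_\sigma D=\zeta_2\partial_\sigma b(y,\sigma)+O(\zeta_2^2)$. The chain rule gives the stated first derivatives of $G$. Differentiating the middle expression in the last display gives the stated second derivatives.

Finally, $Y_1$ differs by $O(\rho\tau R)$ from its value at $\zeta_1=\zeta_2=0$. At that point,
\[
Y_t-\Phi_{th}(x,\mu)=O(\tau^2+\ve\Sigma),\qquad Y_{t_j-}-x=O(h+\ve\Sigma\one_{\{N\ge2\}}).
\]
Insert these bounds in \eqref{doss}, and use $D(y,\zeta_2)=y+\zeta_2b(y,\sigma)+O(\zeta_2^2)$. This gives \eqref{value}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lbasic}]
(1) By (A2), $\EE\exp\{C_0^{-1}\sum_k(N_k+\Sigma_k)\}\le e^{C\lambda}$. This gives the first bound. Next,
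\[
\EE\exp\{\tfrac14\xi_1^2\one_{\{|\xi_1|>T/2\}}\}\le1+C/n .
\]
The $R_k$ are i.i.d.\ with Gaussian tails. So, for $T'$ a large multiple of $\sqrt{\log n}$, also $\EE\exp\{c_*R_1^2\one_{\{R_1>T'\}}\}\le1+C/n$. Thus, w.o.p.,
\[
\sum_k\xi_k^2\one_{\{|\xi_k|>T/2\}}+\sum_kR_k^2\one_{\{R_k>T'\}}\le Cm .
\]
It follows that $\max R_k^2\le Cm$ and $\sum_kR_k^3\one_{\{R_k>T'\}}\le Cm^{3/2}=o(n)$. By Hoeffding's inequality, $\sum_kR_k^3\one_{\{R_k\le T'\}}\le Cn$ outside an event of probability $e^{-c_*n/\log^3n}$. Consequently,
\[
\sum_k\kappa_kR_k^2\le C\{1+\ve(\lambda+m)m+\ve\sqrt n\}=o(\sqrt n).
\]

(2) The exponential martingale inequality gives $\sup_t|\int_0^tb\,dW|\le C\sqrt m$ w.o.p. By Gronwall's inequality, $\sup_t|X_t-x_t^\mu|\le C\ve(\lambda+m)$. The discrete Gronwall inequality gives the same bound for \eqref{euler}.

(3) Under (A6)(i), use $\beta_n\le C_0\lambda/n$. Suppose (A6)(ii). The change of variable $\int dx/b$ turns the equation without jumps into one with additive noise and Lipschitz drift. So its flow is increasing and bi-Lipschitz, with deterministic constants.

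Let $F_\alpha$ have a bounded density. Condition on $W$, the jump times and all marks but the last. The event $|Z_1(\vt)|\le2T$ confines the last mark to an interval of length $CT/\sqrt n$. That mark has density at most $C_0/F_\alpha(\RR)$, and $\PP(N_1\ge1)\le\lambda F_\alpha(\RR)/n$. So the probability in question is at most $C\lambda Tn^{-3/2}$.

Now let the marks be positive. Then $X_h$ exceeds the solution without jumps by at least $c_*\ve z_1$. By the exponential martingale inequality, that solution is at least $\Phi_h(x,\mu)-C\tau T$, except with probability $n^{-2}$. Outside this exception, $|Z_1(\vt)|\le2T$ forces $z_1\le CT/\sqrt n$. Such a jump occurs with probability at most $C\lambda Tn^{-3/2}$.

In both cases $\sqrt n\,\beta_n\log n\le C\lambda\log^{3/2}n/n+o(1)\to0$. The same arguments apply to \eqref{euler}, which is affine in the marks.
\end{proof}

\begin{thebibliography}{99}
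\bibitem{BK} Bickel, P.J. and Kleijn, B.J.K. (2012). The semiparametric Bernstein--von Mises theorem. \emph{Ann. Statist.} \textbf{40}.
\bibitem{BM} Blackwell, D. and MacQueen, J.B. (1973). Ferguson distributions via P\'olya urn schemes. \emph{Ann. Statist.} \textbf{1}.
\bibitem{CR} Castillo, I. and Rousseau, J. (2015). A Bernstein--von Mises theorem for smooth functionals in semiparametric models. \emph{Ann. Statist.} \textbf{43}.
\bibitem{Cl} Cl\'ement, E. Hellinger and total variation distance in approximating L\'evy driven SDEs. arXiv:2103.09648.
\bibitem{DF} Diaconis, P. and Freedman, D. (1986). On the consistency of Bayes estimates. \emph{Ann. Statist.} \textbf{14}.
\bibitem{Do} Doss, H. (1977). Liens entre \'equations diff\'erentielles stochastiques et ordinaires. \emph{Ann. Inst. H. Poincar\'e B} \textbf{13}.
\bibitem{FE} Fujisawa, H. and Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. \emph{J. Multivariate Anal.} \textbf{99}.
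\bibitem{JS} Jacod, J. and Shiryaev, A.N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.
\bibitem{KU} Kamatani, K. and Uchida, M. (2015). Hybrid multi-step estimators for stochastic differential equations based on sampled data. \emph{Stat. Inference Stoch. Process.} \textbf{18}.
\bibitem{Kl} Kleijn, B.J.K. (2021). Frequentist validity of Bayesian limits. \emph{Ann. Statist.} \textbf{49}.
\bibitem{KS} Kobayashi, M. and Shimizu, Y. Threshold estimation for jump-diffusions under small noise asymptotics. arXiv:2207.09852.
\bibitem{KSJ} Koskela, J., Span\`o, D. and Jenkins, P.A. (2019). Consistency of Bayesian nonparametric inference for discretely observed jump diffusions. \emph{Bernoulli} \textbf{25}.
\bibitem{MOD} Martin, R., Ouyang, C. and Domagni, F. (2018). `Purposely misspecified' posterior inference on the volatility of a jump diffusion process. \emph{Statist. Probab. Lett.} \textbf{134}.
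\bibitem{NS} Nickl, R. and S\"ohl, J. Bernstein--von Mises theorems for statistical inverse problems II: compound Poisson processes. arXiv:1709.07752.
\bibitem{OU} Ogihara, T. and Uehara, Y. Local asymptotic mixed normality via transition density approximation and an application to ergodic jump-diffusion processes. arXiv:2105.00284.
\bibitem{OY} Ogihara, T. and Yoshida, N. (2011). Quasi-likelihood analysis for the stochastic differential equation with jumps. \emph{Stat. Inference Stoch. Process.} \textbf{14}.
\bibitem{RS} Roberts, G.O. and Stramer, O. (2001). On inference for partially observed nonlinear diffusion models using the Metropolis--Hastings algorithm. \emph{Biometrika} \textbf{88}.
\bibitem{SY} Shimizu, Y. and Yoshida, N. (2006). Estimation of parameters for diffusion processes with jumps from discrete observations. \emph{Stat. Inference Stoch. Process.} \textbf{9}.
\bibitem{Su} Sussmann, H.J. (1978). On the gap between deterministic and stochastic ordinary differential equations. \emph{Ann. Probab.} \textbf{6}.
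\bibitem{SWS} Suzuki, S., Wakamatsu, T. and Shimizu, Y. Adaptive Bayes estimator for stochastic differential equations with jumps under small noise asymptotics. arXiv:2412.20640.
\bibitem{UY} Uchida, M. and Yoshida, N. (2014). Adaptive Bayes type estimators of ergodic diffusion processes from discrete observations. \emph{Stat. Inference Stoch. Process.} \textbf{17}.
\bibitem{WFK} Wang, Q., Figueroa-L\'opez, J.E. and Kuffner, T.A. (2021). Bayesian inference on volatility in the presence of infinite jump activity and microstructure noise. \emph{Electron. J. Stat.} \textbf{15}.
\bibitem{Y} Yoshida, N. (2011). Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations. \emph{Ann. Inst. Statist. Math.} \textbf{63}.
\end{thebibliography}

\end{document}
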